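# Hardness and Approximability of the k-Server Disconnection Problem on Planar Networks

Claude

*Autonomous unpublished manuscript*

An attacker deletes links from a network with $k$ servers. He earns the utility of every service that a user loses, and he pays for every deleted link. Hong and Choi showed that maximizing his net gain is APX-hard for every fixed $k\ge2$, and they asked about the directed version. Their reduction starts from the 3-terminal cut problem, which is polynomial on planar graphs. We show that **the problem is NP-hard on undirected planar networks with two servers**. The same proof shows that weighted planar multicut is NP-hard with two sources and arbitrarily many sinks. **On planar digraphs with two servers, it is NP-hard to decide whether any attack is profitable**, so no approximation factor is achievable unless P = NP. Both reductions use exponentially large costs. Conversely, for undirected planar networks with fixed $k$ and arbitrary costs, we give a $(1-\epsilon)$-approximation whose running time is quasi-polynomial in the input length and $1/\epsilon$. Hence the undirected lower bound cannot be raised to APX-hardness or to strong NP-hardness unless NP has quasi-polynomial algorithms.

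**Keywords:** server–network disconnection; planar graph; multicut; inapproximability; approximation scheme

## 1. INTRODUCTION

Suppose that $k$ nodes of a network are servers, and that every node attaches a utility to being reachable from each of them. An attacker chooses links to destroy so as to maximize the lost utility minus the destruction cost. Physical networks are often planar, and planarity makes several related cut problems easy. We ask how much it helps here.

The model is due to Hong and Choi [10], who built on the single-source attack model of Cunningham [3]. They showed that one server requires only a minimum cut. For every fixed $k\ge 2$ they gave a $(\frac12+\frac1{2^{k+1}-2})$-approximation and proved that some constant factor is NP-hard to achieve. They left the directed version open. Myung [12] later solved the problem in polynomial time on rings.

The hardness proof in [10] says nothing about planar networks. It starts from the 3-terminal cut problem, and Dahlhaus et al. [4] showed that planar multiterminal cut is polynomial for any fixed number of terminals. Colin de Verdière [2] proved the same for planar multicut. Separating a fixed number of large *groups* of terminals is NP-hard on planar graphs [4], but merging a group into one server destroys planarity.

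The closest work is that of Focke et al. [5]. They solve planar multicut with $t$ terminals in time $f(t)n^{O(1)}$ whenever deleting a bounded number of terminals turns the demand graph into a complete bipartite graph plus isolated nodes. This covers a fixed number of sources, but it does not decide whether the dependence on the number of sinks can be polynomial. In general digraphs, separating two pairs is already NP-hard [7]. To our knowledge, no NP-hardness result was known for the planar problem with a fixed number of servers.

We prove three results.

1. The 2-server disconnection problem and the two-source multicut problem are NP-hard on undirected planar graphs (Theorem 2.6). Thus the function $f$ in [5] cannot be polynomial unless P = NP, even when one deleted terminal suffices. A dichotomy for minor-closed classes follows (Corollary 2.7).
2. On planar digraphs with two servers, deciding whether the optimum is positive is NP-complete (Theorem 2.8). This answers the question of [10] on the directed version.
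3. On undirected planar graphs with fixed $k$, the net gain has a quasi-polynomial approximation scheme, with no restriction on the costs (Theorem 3.1).

The obstacle to a planar reduction is that the servers must stay connected to gadgets deep inside the drawing. Their connections must therefore cross the wires that carry information. We construct a cell in which a connection crosses a wire by one of two routes, according to the bit on the wire. The connection is a constant factor weaker after each crossing, which is why the costs are exponential.

The rest of this section defines the problem. Section 2 proves the lower bounds, Section 3 gives the approximation scheme, and Section 4 lists open questions.

### 1.1. Problem Formulation

**Problem 1.1 (The k-server disconnection problem).** *We are given a connected graph $G=(N,E)$ with $n$ nodes and $m$ edges, servers $K=\{s_1,\dots,s_k\}\subseteq N$, costs $c_e\in\mathbb Z_+$, and utilities $d_i^s\in\mathbb Z_+$ for $i\in N$ and $s\in K$. Find $F\subseteq E$ maximizing*
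$$z(F)=\sum\{d_i^s: G-F\text{ has no path from }s\text{ to }i\}-c(F).$$

Numbers are written in binary. The optimum is $z^*$, and the sum of all utilities is $D$. In the *directed version*, $E$ consists of arcs and paths are directed.

It is convenient to allow *mixed* networks, with both edges and arcs. A standard replacement makes them directed. For an edge $uv$, introduce nodes $o,o'$, an arc $(o,o')$ of cost $c_{uv}$, and arcs $(u,o),(v,o),(o',u),(o',v)$ of cost $D+1$. No optimal solution deletes one of the last four arcs. The replacement therefore preserves $z^*$, and it also preserves planarity.

### 1.2. A Labeling Formulation

A *labeling* assigns a set $\lambda(i)\subseteq K$ to every node, with $s\in\lambda(s)$ for all $s\in K$. An edge $uv$ is *violated* if $\lambda(u)\ne\lambda(v)$. An arc $(u,v)$ is violated if $\lambda(u)\not\subseteq\lambda(v)$. The *loss* of $\lambda$ is
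$$L(\lambda)=\sum_{e\text{ violated}}c_e+\sum_{i\in N}\sum_{s\in\lambda(i)}d_i^s .$$

**Lemma 1.2.** *In every mixed network, $z^*=D-\min_\lambda L(\lambda)$.*

**Proof.** Given $F$, label each node by the servers that reach it in $G-F$. All violated links belong to $F$, so $L(\lambda)\le D-z(F)$. Conversely, given $\lambda$, let $F$ consist of the violated links. In $G-F$, a server reaches only nodes whose labels contain it. Hence $z(F)\ge D-L(\lambda)$. ∎

## 2. RELATED PROBLEMS AND INAPPROXIMABILITY

**Problem 2.1 (Two-source multicut problem).** *Given an undirected graph with edge costs, nodes $s_1,s_2$, and node sets $T_1,T_2$, find a cheapest edge set that separates $s_l$ from every node of $T_l$, for $l=1,2$.*

This is the 2-server problem in which every nonzero utility is very large. Our reductions start from the following problem.

**Problem 2.2 (Grid spin problem).** *Each point $t$ of a $\nu\times\nu$ grid has a variable $\sigma_t\in\{0,1\}$. Given an integer $\tau$, decide whether the minimum of*
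$$f(\sigma)=\sum_t\beta_t\sigma_t+\sum_{tt'\text{ grid edge}}J_{tt'}\sigma_t\sigma_{t'}$$
*is at most $\tau$. The coefficients are integers and satisfy two conditions:*

*(i) on horizontal edges, $J$ is even and nonpositive;*

*(ii) if a vertical edge has $J>0$, then the horizontal edges at its lower end have $J=0$.*

The next lemma is a variant of Barahona's theorem on planar spin glasses in a field [1]. We give a proof to verify (i) and (ii).

**Lemma 2.3.** *Problem 2.2 is NP-hard.*

**Proof.** Computing the independence number $\alpha(H)$ of a planar graph $H$ is NP-hard [6]. By [14, 15], we can draw $H$ in polynomial time on a grid of side $O(|V(H)|)$ as follows. The vertices $u$ are disjoint horizontal segments $I_u$. Each edge $uv$ is a vertical segment that joins $I_u$ to $I_v$ and meets no other horizontal segment. Double the row numbers, so that every vertical segment has an interior grid point.

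For a vertical segment with points $t_0,\dots,t_r$ from top to bottom, put into $f$ the expression
$$\sigma_{t_0}\sigma_{t_1}+\sum_{j=1}^{r-1}(1-\sigma_{t_j})\sigma_{t_{j+1}}.$$
Its minimum over the interior variables is $\sigma_{t_0}\sigma_{t_r}$. For consecutive points $t,t'$ of a horizontal segment, add $|V(H)|(\sigma_t+\sigma_{t'}-2\sigma_t\sigma_{t'})$. Finally, add $-\sigma_t$ for one point $t$ of each $I_u$. Conditions (i) and (ii) hold.

If $\sigma$ is not constant on some $I_u$, then $f(\sigma)\ge0$. Otherwise, let $I$ be the set of vertices with value 1. Minimizing over the interior variables gives $|E(H[I])|-|I|$. This is at least $-\alpha(H)$, with equality for a maximum independent set. Hence $\min f=-\alpha(H)$. ∎

*The cell.* Let $K=\{a,b\}$, and write $a$ and $b$ also for the labels $\{a\}$ and $\{b\}$. A *cell for server $a$* has inputs $p,h$, inner nodes $x,y,w$, and an output $q$. Its only nonzero utility is $d_y^a=7$. Its edges are as follows (Fig. 1).

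| edge | $px$ | $hx$ | $pw$ | $xy$ | $yw$ | $qx$ | $qw$ |
|---|---|---|---|---|---|---|---|
| cost | 6 | 5 | 2 | 4 | 4 | 2 | 1 |

```
              h
             /
            x
          / | \
         p  y  q
          \ | /
            w
```
FIG. 1. A cell. Server $a$ passes from $p$ to $q$ through either $x$ or $w$.

We name three labelings of $(x,y,w,q)$:
$$\text{state }0:\ (a,\emptyset,\emptyset,a),\qquad \text{state }1:\ (b,b,a,a),\qquad \text{state }0':\ (a,a,a,a).$$

**Lemma 2.4.**

*(a) Suppose that $\lambda(p)=a$, $\lambda(h)=b$, $\lambda(w)\in\{\emptyset,a\}$, and $(\lambda(w),\lambda(q))\ne(a,b)$. Then the loss of the cell is 12 in states $0$, $1$ and $0'$, and at least 13 otherwise.*

*(b) Suppose that $\lambda(p)=\lambda(h)=K$. Then the loss of the cell is at least 7. If also $\lambda(q)\ne K$, it is at least 8.*

**Proof.** (a) If $\lambda(x)\in\{\emptyset,K\}$, then $px$ and $hx$ cost 11. In addition, either $\lambda(w)=\emptyset$ and $pw$ costs 2, or $\lambda(w)=a$ and the path $xyw$ costs at least 4.

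In the remaining cases we fix the labels of $x$ and $w$, and minimize over $y$ and $q$ independently.

| $\lambda(x),\lambda(w)$ | $px,hx,pw$ | $xy,yw,d_y^a$ | $qx,qw$ | total |
|---|---|---|---|---|
| $a,\emptyset$ | 7 | 4, only at $\lambda(y)=\emptyset$ | 1, only at $\lambda(q)=a$ | 12 |
| $b,a$ | 6 | 4, only at $\lambda(y)=b$ | 2, only at $\lambda(q)=a$ | 12 |
| $a,a$ | 5 | 7, only at $\lambda(y)=a$ | 0, only at $\lambda(q)=a$ | 12 |
| $b,\emptyset$ | 8 | 4 | 1 | 13 |

The second row uses the hypothesis that excludes $\lambda(q)=b$.

(b) If $\lambda(x)\ne K$, the loss is at least 11, so let $\lambda(x)=K$. If $a\in\lambda(y)$, the utility contributes 7, and $qx$ adds 2 when $\lambda(q)\ne K$.

If $a\notin\lambda(y)$, then $xy$ costs 4. When $\lambda(w)=K$, the edge $yw$ brings the loss to 8. When $\lambda(w)\ne K$, the edge $pw$ brings it to 6. In this last case $qw$ adds 1 if $\lambda(q)=K$, and $qx$ adds 2 otherwise. ∎

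From an instance of Problem 2.2 we now build an undirected network $G_U$ and a mixed network $G_D$. Each consists of cells, couplers and guards.

*Arrangement of the cells.* Number the rows from top to bottom. Odd rows belong to $s_1$ and even rows to $s_2$. Create *anchors* $r_{i,j}$ for $1\le i\le\nu$ and $0\le j\le\nu$, together with $r_{0,1},\dots,r_{0,\nu}$. At the grid point $(i,j)$, place a cell for the server of row $i$, with new inner nodes and
$$h=r_{i-1,j},\qquad (p,q)=\begin{cases}(r_{i,j-1},\,r_{i,j})&\text{if $i$ is odd},\\ (r_{i,j},\,r_{i,j-1})&\text{if $i$ is even}.\end{cases}$$
Identify the anchors $r_{i,0}$ with $i$ odd into the node $s_1$. Identify all $r_{0,j}$, and all $r_{i,\nu}$ with $i$ even, into $s_2$.

Number the cells $t=1,\dots,\nu^2$ row by row, going rightward in odd rows and leftward in even rows. In a cell for $a$, the input $p$ is then either $a$ or the output of an earlier cell for $a$. Likewise, $h$ is either $b$ or the output of an earlier cell for $b$.

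*Couplers.* We describe each coupler together with its loss when every cell $t$ is in state $\sigma_t\in\{0,1\}$ and every anchor is labeled by the server of its row. Let $t$ be a cell for $a$, and write $J=J_{tt'}$. Notice that $w_t$ has label $a$ exactly when $\sigma_t=1$. If $t'$ lies directly below $t$, then $x_{t'}$ has label $a$ exactly when $\sigma_{t'}=1$.

- **(C1)** If $tt'$ is horizontal and $J<0$, add an edge $x_tx_{t'}$ of cost $|J|/2$. Its loss is $\frac{|J|}2(\sigma_t+\sigma_{t'})+J\sigma_t\sigma_{t'}$.
- **(C2)** Let $t'$ lie below $t$, with $J<0$. In $G_U$, add an edge $w_tx_{t'}$ of cost $|J|$, whose loss is $|J|+J\sigma_t\sigma_{t'}$. In $G_D$, add an arc $(w_t,x_{t'})$ of cost $|J|$, whose loss is $|J|\sigma_t+J\sigma_t\sigma_{t'}$.
- **(C3)** Let $t'$ lie below $t$, with $J>0$. Add a node $y'$ and edges $w_ty'$ and $y'x_{t'}$ of cost $J$ each. Their least loss over $\lambda(y')\in\{\emptyset,b\}$ is $J+J\sigma_t\sigma_{t'}$.
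- **(C4)** An extra edge $p_tx_t$ of cost $\kappa$ has loss $\kappa\sigma_t$, and an extra edge $h_tx_t$ has loss $\kappa(1-\sigma_t)$. Add one of these, so that the total linear coefficient of $\sigma_t$ becomes $\beta_t$.

The couplers thus have total loss $f(\sigma)+C$, for a known integer $C$. Let $B$ be the sum of all coupler costs. The values $B$ and $C$ are computed separately for the two networks.

*Scales.* Multiply the seven edge costs and the utility of cell $t$ by
$$M_t=(B+1)\,13^{\nu^2-t}.$$
Couplers are not scaled. Put $M=\sum_tM_t$ and $\Omega=12M+B+1$. These numbers have polynomial length, and
$$M_t=12\sum_{t'>t}M_{t'}+B+1. \tag{1}$$

*Guards.* In $G_U$, the guards are utilities. Set $d_y^a=d_w^b=d_q^b=\Omega$ in each cell for $a$, replacing the earlier value of $d_y^a$. Set $d_{y'}^a=\Omega$ in each coupler (C3), and set $d_{s_1}^{s_2}=d_{s_2}^{s_1}=\Omega$.

In $G_D$, the guards are arcs of cost $\Omega$. Add $(w,p)$ and $(w,q)$ to each cell. In each coupler (C3) whose lower cell is at $(i,j)$, add $(y',r_{i,j-1})$.

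*Planarity.* Before identifying anchors, use the following coordinates, where the second coordinate increases downward. Put $r_{i,j}$ at $(2j+1,4i)$. Put the nodes $x,y,w$ of cell $(i,j)$ at $(2j,4i-1)$, $(2j,4i)$, $(2j,4i+1)$. If there is a node $y'$ above this cell, put it at $(2j,4i-2)$.

Draw all links straight, with parallel links side by side. The only possible crossing is between a guard $(y',r_{i,j-1})$ and the horizontal coupler of cells $(i,j-1)$ and $(i,j)$. Condition (ii) excludes it.

The anchors forming $s_1$ lie on the left side of the bounding rectangle. Those forming $s_2$ lie on its top and right sides. Both identifications can therefore be made outside the rectangle, leaving both servers on the outer face.

**Proposition 2.5.** *In each of $G_U$ and $G_D$, the least loss of a labeling with $\lambda(s_1)=\{s_1\}$ and $\lambda(s_2)=\{s_2\}$ is $12M+C+\min f$. This number is less than $\Omega$.*

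**Proof.** Given $\sigma$, put each cell $t$ in state $\sigma_t$ and label the nodes $y'$ as in (C3). No guard contributes. The loss is $12M+C+f(\sigma)\le12M+B<\Omega$.

Now take a labeling of least loss. No guard contributes to it. Suppose that some cell is in none of the states $0,1,0'$, and let $t$ be the first such cell. Every earlier output is labeled by its own server, so all cells up to $t$ have the input labels of Lemma 2.4(a). The guards of cell $t$ supply the other hypotheses of that lemma. By (1), the total loss is at least
$$12\sum_{t'<t}M_{t'}+13M_t=12M+B+1=\Omega,$$
a contradiction.

Hence every cell is in one of the three states, and every anchor is labeled by the server of its row. The guards then force $\lambda(y')\in\{\emptyset,b\}$ in each coupler (C3).

In $G_U$, the guard at $y$ excludes state $0'$. In $G_D$, replace every state $0'$ by state $0$. This violates no guard and preserves the loss of the cell. The only change seen by a coupler is that $\lambda(w)$ goes from $a$ to $\emptyset$. That increases neither the loss of the arc in (C2) nor the least loss in (C3).

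In both networks, the loss is therefore at least $12M+C+f(\sigma)$ for some $\sigma$. ∎

**Theorem 2.6.** *The 2-server disconnection problem and the two-source multicut problem are NP-hard on undirected planar graphs, even when $s_1$ and $s_2$ lie on the outer face.*

**Proof.** In $G_U$, a labeling that gives a server the label $K$ has loss at least $\Omega$. Lemma 1.2 and Proposition 2.5 therefore give
$$z^*=D-(12M+C+\min f).$$
Every nonzero utility equals $\Omega$, and $z^*>D-\Omega$. Hence the optimal attacks are exactly the minimum multicuts for $T_l=\{i:d_i^{s_l}=\Omega\}$. Both claims follow from Lemma 2.3. ∎

Parallel edges can be merged, and further servers with zero utilities can be added. This identifies the minor-closed classes on which the problem is easy.

**Corollary 2.7.** *Fix $k\ge2$ and a minor-closed class of graphs. The undirected $k$-server disconnection problem on this class is polynomially solvable if the class has bounded treewidth, and is NP-hard otherwise.*

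**Proof.** The loss is a sum of node and edge terms over $2^k$ labels. Standard dynamic programming minimizes it when the treewidth is bounded. A minor-closed class of unbounded treewidth contains every planar graph [13], so Theorem 2.6 applies. ∎

In an undirected network with fixed $k$, one can test whether $z^*>0$ in polynomial time [10]. With arcs this fails, because the guards of $G_D$ constrain the attacker without offering him any reward.

**Theorem 2.8.** *For every fixed $k\ge2$, deciding whether $z^*>0$ is NP-complete on strongly connected planar digraphs. Hence, unless* P = NP, *the directed problem has no polynomial-time approximation with any positive factor, even one that depends on the input.*

**Proof.** Membership in NP is clear, and it suffices to treat $k=2$. Since $f+C\ge0$, we may assume $\tau\ge-C$. Put
$$\Theta=12M+C+\tau+1.$$
Add to $G_D$ an edge $s_1s_2$ of cost $\Theta+7M$, drawn in the outer face, and set $d_{s_1}^{s_2}=d_{s_2}^{s_1}=\Theta$. The total utility is now $D=2\Theta+7M$. There are three kinds of labeling.

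*Neither server has label $K$.* The new edge is violated. By Proposition 2.5, the largest value of $D-L(\lambda)$ is
$$\Theta-(12M+C+\min f)=\tau+1-\min f.$$

*Exactly one server has label $K$.* The new edge and one new utility already give $L(\lambda)\ge D$.

*Both servers have label $K$.* The new utilities contribute $2\Theta$. If every output has label $K$, the cells contribute at least $7M$, by Lemma 2.4(b). Otherwise, let $t$ be the first cell whose output has another label. By Lemma 2.4(b) and (1), the cells contribute at least
$$7\sum_{t'<t}M_{t'}+8M_t\ge7M.$$
In either case $L(\lambda)\ge D$. Equality holds when all labels are $K$.

Thus $z^*=\max\{0,\ \tau+1-\min f\}$, which is positive exactly when $\min f\le\tau$. Finally, replace the edges by arcs as in Section 1.1. The edges alone form a connected spanning graph, so the resulting planar digraph is strongly connected. ∎

With one server, the directed problem is a minimum cut problem. The number of servers in both theorems is therefore the smallest possible, unless P = NP.

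## 3. APPROXIMATION OF THE PLANAR k-SERVER DISCONNECTION PROBLEM FOR FIXED k

In this section, $G$ is undirected and simple, and $k$ is fixed.

**Theorem 3.1.** *For fixed $k$ and any rational $0<\epsilon<1$, the $k$-server disconnection problem on undirected planar graphs has a deterministic $(1-\epsilon)$-approximation. Its running time is $n^{O(\log n\cdot\log(n/\epsilon))}$ times a polynomial in the input length.*

Fixing $\epsilon$ gives a quasi-polynomial approximation scheme. Taking $\epsilon=1/(D+2)$ solves instances with polynomially bounded utilities exactly in quasi-polynomial time. So Theorem 2.6 cannot be strengthened to APX-hardness of the net gain, or to strong NP-hardness, unless NP has quasi-polynomial algorithms.

The main difficulty is that the net gain can be exponentially smaller than the cost of the optimal attack. Rounding makes the optimum small, but it leaves huge costs, and the optimal attack may delete such edges. Section 3.1 shows that every node nevertheless has a short list of paths to the servers, one of which meets the optimal attack only a few times. This holds in every graph. Section 3.2 combines these paths into planar separators.

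### 3.1. Paths That Meet an Optimal Solution Few Times

For $X\subseteq N$, let $\delta(X)$ be the set of edges with exactly one end in $X$. Let $T(X)$ be the set of edges with at least one end in $X$. Define
$$g(X)=\sum\{d_i^s: X\text{ contains exactly one of }s,i\}-c(\delta(X)),\qquad \Delta=2\max_Xg(X).$$

We use two observations of Hong and Choi [10]. First, on the sets $X$ with a prescribed intersection $X\cap K$, the first term of $g$ is modular. Hence $g$ is supermodular on these sets and can be maximized by a minimum cut, also when further nodes are forced into or out of $X$. In particular, $\Delta$ is computable in polynomial time.

Second,
$$\Delta/2\le z^*\le\Delta. \tag{2}$$
Indeed, $g(X)\le z(\delta(X))$. Conversely, if $F$ is optimal, a uniformly random union $X$ of components of $G-F$ has expected $g(X)$ at least $z^*/2$.

Until Algorithm 3.8 we assume that all costs are positive. An optimal $F$ then contains no edge with both ends in one component of $G-F$.

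**Lemma 3.2.** *Let $F$ be optimal. Then $g(X)\ge0$ for every component $X$ of $G-F$. Moreover, every $S\subseteq N\setminus K$ satisfies*
$$c(F\cap T(S))\le c(\delta(S)). \tag{3}$$

**Proof.** For distinct components $X,X'$, let $\gamma(X,X')$ be the utility of the server–user pairs split between them, minus the cost of the edges between them. If there is no such edge, then $\gamma(X,X')\ge0$. Otherwise, restoring these edges changes $z(F)$ by $-\gamma(X,X')$, so again $\gamma(X,X')\ge0$. Summing over $X'$ gives $g(X)\ge0$.

The set $(F\setminus T(S))\cup\delta(S)$ disconnects every server–user pair that $F$ does. Its cost is therefore at least $c(F)$, which is (3). ∎

Call an edge *heavy* if $c_e>(n+1)\Delta$, and *light* otherwise. The next lemma deals with the huge costs.

**Lemma 3.3.** *In polynomial time one can find a family $\Pi$ of at most $2^kn$ paths, each ending at a server, with the following property. For every optimal $F$ and every heavy edge $e\in F$, some path of $\Pi$ starts at an end of $e$ and avoids $F$.*

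**Proof.** For $v\in N$ and $Q\subseteq K$, consider the sets $X$ with
$$v\in X,\qquad X\cap K=Q,\qquad g(X)\ge0.$$
If there are any, let $R$ be their intersection. We can find $R$ by testing, for each node, whether some such set omits it. Let $Y=Y(v,Q)$ be the component of $G[R]$ containing $v$. If $Y$ contains a server, put into $\Pi$ a path of $G[Y]$ from $v$ to a server.

The set $R$ is the intersection of at most $n$ of the sets $X$. Repeated use of $g(X\cap X')\ge g(X)+g(X')-\Delta$ gives $g(R)\ge-(n-1)\Delta$. No edge joins $Y$ to $R\setminus Y$, and every pair separated by $R$ is separated by $Y$ or by $R\setminus Y$. Hence $g(R)\le g(Y)+g(R\setminus Y)$, and so
$$g(Y)\ge-n\Delta. \tag{4}$$

Now let $e=vv'\in F$ be heavy. Let $X$ and $X'$ be the components of $G-F$ containing $v$ and $v'$. By Lemma 3.2, the sets $Y=Y(v,X\cap K)\subseteq X$ and $Y'=Y(v',X'\cap K)\subseteq X'$ are defined, and they are disjoint.

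If neither contains a server, their utility terms add. Then (4) gives
$$g(Y\cup Y')\ge g(Y)+g(Y')+2c_e>2\Delta,$$
contrary to the definition of $\Delta$. So one of them contains a server. Its path in $\Pi$ lies within a component of $G-F$ and avoids $F$. ∎

For the light edges we use a flow counterpart of the region-growing argument of [8].

**Lemma 3.4.** *Consider a connected multigraph with positive integer costs of total at most $W$, a nonempty node set $Z$, and a node $v\notin Z$. In polynomial time one can list paths from $v$ to $Z$ with the following property. If an edge set $F$ satisfies (3) for every $S$ disjoint from $Z$, then some listed path has at most $1+\ln W$ edges of $F$.*

**Proof.** Call capacities $u$ *feasible* if $u(\delta(S))\ge1$ whenever $v\in S$ and $S\cap Z=\emptyset$. Call such a set $S$ *tight* if equality holds. By submodularity, the union of tight sets is tight.

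Start with the feasible capacities $u=c$, with $S_0=\emptyset$ and $\theta_0=1$. In phase $j$, keep the capacities on $T(S_{j-1})$ and give every other edge $e$ the capacity $\theta c_e$. Lower $\theta$ from $\theta_{j-1}$ to its least feasible value $\theta_j\ge0$. If $\theta_j=0$, stop. Otherwise, let $S_j$ be the largest tight set.

In the latter case some tight set has a boundary edge outside $T(S_{j-1})$. Also, each earlier set $S_i$ with $i\ge1$ remains tight, because its boundary capacities never change. Hence $S_j\supsetneq S_{j-1}$, and the number of phases is at most the number of nodes. Each phase requires one flow linear program and one minimum cut. The equation of a tight set determines $\theta_j$, so after phase $j$ the capacities have a common denominator at most $W^j$. The procedure is therefore polynomial.

Consider the final capacities and any $0<t<1$. The set $E_t=\{e:u_e>tc_e\}$ is empty or equals some $T(S_j)$. In the latter case, $1=u(\delta(S_j))\ge t\,c(\delta(S_j))$, and (3) gives $c(F\cap E_t)\le1/t$. Therefore
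$$u(F)=\int_0^1c(F\cap E_t)\,dt\le\int_0^1\min\{W,1/t\}\,dt=1+\ln W.$$
Compute a unit flow from $v$ to $Z$ within the capacities $u$, and list the paths of a flow decomposition. Their weighted average number of edges in $F$ is at most $u(F)$. ∎

Put
$$W=1+m(n+1)\Delta,\qquad \ell=\lfloor2+\ln W\rfloor .$$

**Proposition 3.5.** *In polynomial time one can find, for every node $v$, a family $\mathcal P(v)$ of paths from $v$ to $K$ such that every optimal $F$ meets some path of $\mathcal P(v)$ in at most $\ell$ edges.*

**Proof.** For a server, take the trivial path. For the other nodes, contract all heavy edges, delete loops, and let $Z$ be the image of $K$. The remaining costs total at most $W$. The remaining edges of $F$ satisfy the hypothesis of Lemma 3.4, as we see by applying (3) to the preimage of $S$.

Apply Lemma 3.4 to the image of $v$, or take the trivial path if this image lies in $Z$. Lift each resulting path to a path from $v$ to $K$ in $G$ by inserting heavy edges. Put all lifted paths into $\mathcal P(v)$. Also include every initial segment of a lifted path followed by a path of $\Pi$ that starts at its last node, with any cycles removed.

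Some lifted path contains at most $1+\ln W$ light edges of $F$. If it contains no heavy edge of $F$, we are done. Otherwise, let $e$ be the first one. Follow the lifted path to the end of $e$ given by Lemma 3.3, and continue along the corresponding path of $\Pi$. The result contains at most one heavy edge of $F$ and no additional light one. ∎

### 3.2. Recursion on Planar Separators

When the paths below form a tree, the next lemma is the familiar separator of Lipton and Tarjan [11], in the form used by Thorup [16]. Our paths need not form a tree. We use a mod 2 filling argument of the kind found in Gromov [9].

**Lemma 3.6.** *Let $G$ be a connected planar graph with at least three nodes, and let $U\subseteq N$. For every node $v$, let $P_v$ be a path from $v$ to a common root. Then there are three of these paths whose deletion leaves no component with more than $|U|/2$ nodes of $U$.*

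**Proof.** Add edges so that $G$ becomes a triangulation of the sphere. Call a component *large* if it contains more than half of $U$. Suppose that, for every face $t=uvw$, deleting the nodes of $P_u,P_v,P_w$ leaves a large component $B_t$. For every edge $e=uv$, deleting $P_u$ and $P_v$ then leaves a unique large component $B_e$. It contains $B_t$ for both faces $t$ at $e$.

All sums below are taken mod 2. The edge set $Z_e=e+P_u+P_v$ has even degrees, so it is the boundary of exactly two complementary sets of faces. The connected set $B_e$ touches no edge of $Z_e$. Hence all faces incident with $B_e$ lie in one of these two sets. Let $A_e$ be the other.

If $t$ has edges $e_1,e_2,e_3$, then $A_{e_1}+A_{e_2}+A_{e_3}$ has the same boundary as $t$. It is therefore $\{t\}$ or the complement of $\{t\}$. A face incident with $B_t$ differs from $t$ and lies in none of the three sets. Thus
$$A_{e_1}+A_{e_2}+A_{e_3}=\{t\}.$$
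Sum this over all faces. On the left, each $A_e$ occurs twice, so the sum is empty. On the right, it is the set of all faces. This is a contradiction. ∎

**Proposition 3.7.** *For fixed $k$, a planar instance with positive integer costs can be solved exactly in time $n^{O(\ell\log n)}$ times a polynomial in the input length.*

**Proof.** We may assume $n\ge3$. Let $\Lambda$ be the list of all partial labelings of the following form. The domain is the union of $K$ and at most $2k+1$ paths from the families $\mathcal P(v)$, and the label changes at most $\ell$ times along each of these paths. We can enumerate $\Lambda$ by choosing the paths, the positions of the changes, and the labels. This gives $|\Lambda|=n^{O(\ell)}$.

Fix an optimal $F$, and let $\lambda^*$ label each node by the servers in its component of $G-F$. This labeling has least loss. We claim that, for every $U\subseteq N$, some member of $\Lambda$ agrees with $\lambda^*$ and has a domain $A$ such that
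$$\text{every component of }G[U\setminus A]\text{ has at most }|U|/2\text{ nodes.} \tag{5}$$

For each $v$, choose $P_v\in\mathcal P(v)$ with at most $\ell$ edges of $F$. Then $\lambda^*$ changes at most $\ell$ times along $P_v$. Group the nodes into $k$ classes according to the server at which $P_v$ ends. Since $G$ is connected, some $k-1$ edges join these classes into a tree. The paths of their ends, together with $K$, form a connected node set $A_0$. Every node $v$ has a path to $s_1$ within $P_v\cup A_0$. Applying Lemma 3.6 to these paths proves the claim, with $2(k-1)+3$ paths in total.

Now define a recursive procedure. It receives a set $U$ and labels for the neighbors of $U$ outside $U$. It tries every member of $\Lambda$ whose domain $A$ satisfies (5). For each, it labels $U\cap A$ accordingly and recurses on the components of $G[U\setminus A]$. It returns the resulting labeling with the least loss on the nodes of $U$ and the edges of $T(U)$.

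Suppose that the supplied labels agree with $\lambda^*$. By the claim and induction on $|U|$, the returned loss is at most the corresponding loss of $\lambda^*$. The call with $U=N$ therefore returns a labeling of least loss, whose violated edges form an optimal attack. The recursion has depth $O(\log n)$, and each call makes at most $n|\Lambda|$ further calls. ∎

We can now state the algorithm for arbitrary nonnegative costs.

**Algorithm 3.8. *Approximation Scheme***

STEP 1. Compute $\Delta$. If $\Delta=0$, return $F=\emptyset$.

STEP 2. Put $\mu=\epsilon\Delta/(2(m+kn))$. Replace each $c_e$ by $\lfloor c_e/\mu\rfloor+1$ and each $d_i^s$ by $\lfloor d_i^s/\mu\rfloor$.

STEP 3. Solve the rounded instance by Proposition 3.7 and return its solution $\hat F$.

**Proof of Theorem 3.1.** Step 1 is correct by (2). Let $\hat z$ be the objective of the rounded instance. Every $F$ satisfies
$$z(F)-\epsilon\Delta/2\le\mu\hat z(F)\le z(F).$$
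Hence $z(\hat F)\ge z^*-\epsilon\Delta/2\ge(1-\epsilon)z^*$, by (2).

The rounded optimum is at most $\Delta/\mu=2(m+kn)/\epsilon$. Applying (2) to the rounded instance shows that its parameter $\ell$ is $O(\log(n/\epsilon))$. Proposition 3.7 gives the running time. ∎

## 4. FURTHER RESEARCH

Two servers make the disconnection problem NP-hard on planar networks, and they make its directed version inapproximable there. For a fixed number of servers, the undirected planar problem still has a quasi-polynomial approximation scheme.

We do not know whether the scheme can be made polynomial. Since our reductions use exponential costs, they do not exclude even a fully polynomial scheme for the undirected problem. It would also be interesting to know which minor-closed classes admit a scheme. Proposition 3.5 holds in every graph, so it would suffice to extend Lemma 3.6 with any fixed number of paths.
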